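# Library Size and Adaptation Steps in Case-Based Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The trade-off between library size and the worst-case number of adaptation steps is analysed for the case-based reasoner CREST, in which each step changes one attribute and relies on at most one unknown case. McSherry showed that a problem space with $n$ attributes of $k$ values each is covered by $d=n(k-1)+1$ selected cases in at most $n-1$ steps. It is shown here that $k-2$ additional cases reduce the number of steps to at most $(1-1/k)n$. For fixed $k$, no library of size subexponential in $n$ improves on this by more than $o(n)$. Moreover, the threshold of $k-2$ additional cases is exact: for fixed $k\ge3$, the best library of any size from $d$ to $d+k-3$ needs $n-\Theta(\log n)$ steps. For libraries of minimum size, the optimum is also determined to within $O(\log n)$ when the attribute domains have unequal but bounded sizes.

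## 1 Introduction

The difficulty of acquiring adaptation knowledge has led to lasting interest in methods that obtain it from the differences between stored cases [Hanney and Keane, 1996; McDonnell and Cunningham, 2006]. In CREST [McSherry, 1999], a target is estimated from a similar case and a pair of cases that exhibit the same difference, and one of the three may itself be estimated recursively. Theorem 2 of that paper states that a $k_1\times\dots\times k_n$ problem space is covered by

$$d=\sum_{i=1}^n(k_i-1)+1$$

selected cases, with no target requiring more than $n-1$ steps.

Later work has addressed the selection of cases to increase coverage [McSherry, 2000]. Related rules, in which cases may differ in several attributes, are used in rank-one tensor completion, where $d$ observations are known to be necessary and can be sufficient [Cifuentes and Li, 2025]. These results concern which targets can be reached. No improvement on the bound of $n-1$ steps appears to have been published.

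This paper improves that bound and shows how far it can be improved under CREST's rules. If no attribute has more than $K$ values, then $d+K-2$ cases suffice for $n-\lceil n/K\rceil$ steps. With no additional cases at all, and $K$ fixed, one step can be saved for every two binary attributes, together with a number of steps logarithmic in the number of other attributes. The main result is a lower bound that applies to every library with a bounded number of additional cases. When all attributes have $k\ge3$ values, it shows that the saving jumps from $\Theta(\log n)$ to about $n/k$ on the addition of a single case.

The constructions draw on one-at-a-time experimental plans [Daniel, 1973] and covering codes [Cohen *et al.*, 1997]. The lower bound adapts two techniques from the discrepancy theory of permutations: iterated rounding [Bohus, 1990] and the pairing argument for two permutations [Bansal and Nikolov, 2026, Section 2.3].

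The estimation process is defined in Section 2, and libraries that need fewer steps are constructed in Section 3. The lower bounds are proved in Section 4, and the effect of an interacting attribute is considered in Section 5.

## 2 Estimation Steps and Coverage

Let $P=D_1\times\dots\times D_n$, where $n\ge2$, $D_i=\{1,\dots,k_i\}$ and $2\le k_i\le K$. The value of attribute $i$ for a case $X$ is written $X[i]$. A *line* in attribute $i$ is a set of $k_i$ cases that agree in all other attributes. The cases in a library $L\subseteq P$ are called *known*.

Following McSherry [1999], $C_2,C_3,C_4$ is an *estimation triple* for $C_1$ if there is an attribute $i$ such that $C_1,C_2$ differ in $i$ alone, $C_3,C_4$ differ in $i$ alone, $C_3[i]=C_1[i]$ and $C_4[i]=C_2[i]$. The *similar case* is $C_2$. The difference heuristic assigns the estimate

$$est(C_1)=est(C_2)+est(C_3)-est(C_4),$$

which is exact for an additive case function and exact data [McSherry, 1998]. The ratio heuristic uses the same triples, so all results about steps apply to both.

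**Definition 1** *An estimation of $X$ in $t$ steps is a sequence $Y_0,\dots,Y_t=X$ in which $Y_0$ is known and each $Y_j$, $j\ge1$, has an estimation triple consisting, in some order, of $Y_{j-1}$ and two known cases. The least such $t$ is denoted by $t_L(X)$, and $L$ covers $P$ if this is finite for every $X$. The optimum for $m$ cases is*

$$T(P,m)=\min_{|L|\le m}\ \max_{X\in P}\ t_L(X).$$

McSherry's theorem thus states that $T(P,d)\le n-1$. The number of steps affects accuracy as well as effort. If the case function is additive and stored values are in error by at most $\varepsilon$, a $t$-step estimate is in error by at most $(2t+1)\varepsilon$.

A step is called a *restart* if its similar case is known. The first step is always a restart. In a step that is not a restart, the similar case is $Y_{j-1}$ and both $C_3$ and $C_4$ are known.

**Lemma 1** *The number $t_L(X)$ is at least the Hamming distance from $X$ to the nearest known case. Equality holds if $L$ contains a line in every attribute.*

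**Proof** Each $Y_j$ differs in one attribute from $Y_{j-1}$ or from a known case, so the inequality follows by induction. For equality, change the attributes of a nearest known case one at a time, taking $C_3$ and $C_4$ from the appropriate line. ∎

For a formal real linear combination $y$ of cases, let $\phi_i(y)\in\mathbb R^{D_i}$ record the total coefficient of the cases with each value of attribute $i$. Let $\phi=(\phi_1,\dots,\phi_n)$, and let $V_i\subset\mathbb R^{D_i}$ consist of the vectors with sum zero. The following dimension count is standard.

**Lemma 2** *If $L$ covers $P$, then $\phi$ maps $\mathbb R^L$ onto the span of $\phi(P)$, which has dimension $d$. In particular, $|L|\ge d$, and the kernel $N$ of this map has dimension $|L|-d$.*

**Proof** Every triple satisfies $\phi(C_1)=\phi(C_2)+\phi(C_3)-\phi(C_4)$, which gives the first assertion. The images of differences of cases span $\bigoplus_iV_i$, of dimension $d-1$, and the image of a single case adds one dimension. ∎

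## 3 Selection of Cases

Each library in this section is grown from $r+1$ seed cases. Every attribute is *used* once, by adding the line in that attribute through a case already present. The result has at most $d+r$ cases, and equality holds in Lemma 1. McSherry's library is obtained by passing every line through $(1,\dots,1)$, so a target with no value equal to 1 needs exactly $n-1$ steps.

A different arrangement is shown in Table 1 for a $3\times3\times3\times3$ space in the property valuation domain. The values are given by the hypothetical function

$$f(loc,style,beds,garden)=20+10\times2^{loc-1}+5\times2^{style-1}+2\times beds+3\times garden.$$

Table 1. A library of 9 cases from which every target can be estimated in 2 steps.

| Case | Value | Case | Value | Case | Value |
|---|---|---|---|---|---|
| (1,1,1,1) | 40 | (2,1,1,1) | 50 | (3,1,1,1) | 70 |
| (1,1,1,2) | 43 | (2,2,1,1) | 55 | (3,1,2,1) | 72 |
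| (1,1,1,3) | 46 | (2,3,1,1) | 65 | (3,1,3,1) | 74 |

Whatever the location of the target, one column contains a case that agrees with it in location and in a second attribute. For example, the target $(2,3,3,2)$ needs three steps in McSherry's library but only two here:

$$est(2,3,3,1)=65+74-70=69,\qquad est(2,3,3,2)=69+43-40=72.$$

### 3.1 Chains of Lines

Joining the lines end to end, as in a strict one-at-a-time plan [Daniel, 1973], brings a distant case into the library at no extra cost.

**Theorem 1** *If no attribute has more than $K$ values, then $T(P,d+K-2)\le n-\lceil n/K\rceil$.*

**Proof** For $1\le a\le K$, let $H_a[i]=\min(a,k_i)$. Take the $K-1$ cases other than $H_2$ as seeds. Starting at $H_1$, for each $i$ in turn, add the line in attribute $i$ through the current case and move to the case on it with value 2. The chain ends at $H_2$, so every $H_a$ is known. Any target has some value $a$ in at least $\lceil n/K\rceil$ attributes, and it agrees with $H_a$ in all of these. Lemma 1 completes the proof. ∎

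### 3.2 Trees of Lines

With fewer seeds, steps can still be saved by extending the branching arrangement of Table 1. For $b\ge2$ and $s\ge0$, let

$$\sigma_b(s)=\sum_{j=1}^s\frac{b^j-1}{b-1}<b^{s+1}.$$

**Theorem 2** *(a) Suppose that every attribute has $k$ values, $0\le r\le k-3$ and $b=k-r-1$. If $n\ge(r+1)^2\sigma_b(s)$, then $T(P,d+r)\le n-s$.*

*(b) Suppose that $n_2$ attributes are binary and none has more than $K\ge3$ values. If $n-n_2\ge2\sigma_{K-1}(s)$, then $T(P,d)\le n-\lceil n_2/2\rceil-s$.*

**Proof** (a) Call the values $1,\dots,r+1$ *reserved*. To build a *probe* of depth $j$ at a case $H$, add the line through $H$ in an unused attribute. If $j>1$, then build a probe of depth $j-1$ at each case on that line whose value in that attribute is not reserved. A probe of depth $j$ uses at most $(b^j-1)/(b-1)$ attributes.

Suppose that a target $X$ has no reserved value in the attributes of a probe. Following its values down the probe leads to a known case that agrees with $X$ in $j$ of these attributes, and with $H$ in all attributes outside the probe.

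Take the seeds $H_a=(a,\dots,a)$ for $a\le r+1$. At each seed, build $r+1$ probes of each depth $1,\dots,s$, and then use any remaining attributes arbitrarily. Given $X$, let $a$ be its most frequent reserved value, occurring $z$ times. If $z\ge s$, then $H_a$ agrees with $X$ in at least $s$ attributes.

Otherwise $H_a$ has $(r+1)(z+1)$ probes of depth at least $s-z$, on disjoint sets of attributes. As $X$ has reserved values in at most $(r+1)z$ attributes, one of these probes avoids them all. It contains a case that agrees with $X$ in at least $s-z$ attributes of the probe and in $z$ others. The result follows by Lemma 1.

(b) Starting from $(1,\dots,1)$, build a chain in the binary attributes as in Theorem 1. At each of its two ends, build one probe of each depth $1,\dots,s$ from the other attributes, with only the value 1 reserved. Use any remaining attributes arbitrarily. One end agrees with the target in at least $\lceil n_2/2\rceil$ binary attributes. The argument for (a), applied at that end to the other attributes, provides $s$ further agreements. ∎

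With 30 three-valued attributes, for example, McSherry's 61 cases need 29 steps. Theorem 2 reduces this to 26 steps with the same number of cases, and Theorem 1 to 20 steps with 62 cases.

## 4 Limits of Case Selection

An arbitrary library need not contain any lines, and an estimation may restart many times. As shown in this section, neither possibility offers much advantage. Unless otherwise stated, $K$ and $r$ are fixed, $L$ covers $P$, and $|L|\le d+r$. Constants implied by $O(\cdot)$ depend only on $K$ and $r$.

### 4.1 The Structure of Small Libraries

An *$i$-block* is the intersection of $L$ with a line in attribute $i$, provided it has at least two cases. Let $E_\beta$ be the space of combinations of the cases in a block $\beta$ with coefficient sum zero, and let $E_i$ be the direct sum of these spaces over the $i$-blocks. Then $\phi_i(E_i)\subseteq V_i$, while $\phi_j(E_i)=0$ for $j\ne i$.

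Let $G_i$ be the graph on $D_i$ in which two values are adjacent if they occur in the same $i$-block. It is connected exactly when $\phi_i(E_i)=V_i$. A step that is not a restart moves the value of one attribute $i$ along an edge of $G_i$.

**Definition 2** *Attribute $i$ is regular if $\phi_i:E_i\to V_i$ is a bijection.*

**Lemma 3** *All but $O(1)$ attributes are regular.*

**Proof** Suppose that the map is not injective for $i$. Choose a basis of $E_i$ consisting of differences of two cases. Since $\dim V_i<K$, some set of at most $K$ of these has dependent images. This gives a nonzero $y_i\in N\cap E_i$ involving at most $2K$ cases.

By Lemma 2, all such $y_i$ lie in the span of at most $r$ of them, so together they involve at most $2Kr$ cases. Each $y_i$ involves two cases that differ in attribute $i$ alone. There are therefore at most $(2Kr)^2$ such attributes.

Now suppose that $G_i$ is disconnected for exactly $q$ attributes. The *pattern* of a case lists the components of these $q$ graphs that contain its values. The graph on $L$ that joins cases in a common block has

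$$|L|-\dim\sum_iE_i\le r+1+qK$$

components, and the pattern is constant on each of them.

A restart produces a pattern differing in at most one position from that of a known case, and other steps preserve the pattern. There are at least $2^q$ patterns, and all must be reached. Hence $2^q\le(r+1+qK)(1+qK)$, and $q=O(1)$. ∎

Let $R$ be the set of regular attributes and $Q$ its complement. From now on, only blocks of regular attributes are considered. The sum $E$ of their spaces $E_\beta$ is direct, and $\phi$ maps it bijectively onto $\bigoplus_{i\in R}V_i$.

Let $\Gamma$ be the bipartite graph on the known cases and the blocks, in which each block is joined to its cases. A cycle would give a linear relation between distinct spaces $E_\beta$, so $\Gamma$ is a forest. It has $c=|L|-\dim E=O(1)$ trees. The cases in one tree form a *cluster*, and they agree on $Q$. The *branch* of a block $\beta$ at $u\in\beta$ is the set of cases connected to $u$ when $\beta$ is deleted from $\Gamma$.

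By the same argument, the incidence graph between the values of a regular attribute $i$ and the $i$-blocks is a tree. A value is *private* if it occurs in only one $i$-block. Three properties will be needed.

**(P1)** If there is more than one $i$-block, then $G_i$ has two non-adjacent values. Private values in different blocks are non-adjacent.

**(P2)** If $G_i$ has diameter at most 2, then at most one value is not private.

**(P3)** Let $a$ be a private value, taken by the case $u$ in the $i$-block $\beta$. The known cases with value $a$ consist of the branch of $\beta$ at $u$, called the *branch of $a$*, together with some whole clusters. No $i$-block lies within this branch.

Property (P1) is immediate from the incidence tree. For (P2), the path between two values that are not private can be extended by a block at each end, giving two values at distance at least 3.

For (P3), attribute $i$ changes along $\Gamma$ only at $i$-blocks. The first $i$-block met on a path from a case with value $a$ therefore contains that value, so it is $\beta$ and is entered at $u$. This identifies the cases with value $a$ in any cluster that has an $i$-block. In the other clusters, attribute $i$ is constant.

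Let $\delta_i$ be the metric on $D_i$ obtained by truncating distances in $G_i$ at 3. Fix a case $Z$, and consider only targets that agree with $Z$ on $Q$. The next lemma charges each cluster for the steps needed before it can serve as a starting point for such targets.

**Lemma 4** *There are sets $J_B\subseteq R$, one for each cluster $B$, and a set $U$ of $O(1)$ known cases meeting every cluster, with the following properties.*

*(i) For every target $X$ that agrees with $Z$ on $Q$, there are a cluster $B$ and a case $v\in B$ such that*

$$t_L(X)\ge|J_B|+\sum_{i\in R}\delta_i(v[i],X[i])-3.$$

*(ii) For $i\in R$, let $\Omega_i$ be the set of values $u[i]$ for which $u\in U$ lies in a cluster $B$ with $i\notin J_B$. Let $f_i$ be the sum, over the $i$-blocks, of one less than the number of branches that meet $U$. Then $|\Omega_i|\le r+1+f_i$.*

**Proof** Write $\psi=(\phi_i)_{i\in Q}$. For $J\subseteq R$, let $W(J)$ be the span of the vectors $\psi(u-w)$, where $u$ and $w$ are known cases that agree on $R\setminus J$. Let $J_B$ be a smallest set $J$ such that $\psi(Z-v)\in W(J)$ for $v\in B$. The condition does not depend on the choice of $v$, and $J=R$ satisfies it by Lemma 2.

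(i) If $X$ is known, take $v=X$, for which $J_B$ is empty. Otherwise take a shortest estimation $Y_0,\dots,Y_t$. Let step $s$ be its last restart, with similar case $v\in B$. Let $J$ be the set of regular attributes that distinguish $C_1$ from $C_2$ in at least one of the first $s$ steps, so that $|J|\le s$.

Call a known case $w$ a *witness* for $Y$ if the two agree on $R\setminus J$ and $\psi(Y-w)\in W(J)$. A known case is its own witness. Suppose that the members of the triple in one of the first $s$ steps have witnesses $w_2,w_3,w_4$. Then $w_3$ and $w_4$ agree on $R\setminus J$, so

$$\psi(C_1-C_2)=\psi(C_3-w_3)+\psi(w_3-w_4)-\psi(C_4-w_4)\in W(J).$$

Thus $w_2$ is also a witness for $C_1$. By induction, each of $Y_0,\dots,Y_s$ has a witness, and $v$ is a witness for $Y_s$.

In each later step, $C_3$ and $C_4$ are known, and they agree either on all of $Q$ or on all of $R$. In both situations $\psi(Y_j-Y_{j-1})\in W(J)$. Hence $\psi(X-v)\in W(J)$, and $|J_B|\le s$.

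Finally, $Y_s$ differs from $v$ in one attribute, and each later step follows an edge of some $G_i$. Therefore $t-s\ge\sum_{i\in R}\delta_i(v[i],X[i])-3$, which proves (i).

(ii) For each cluster $B$ and $v\in B$, write $\psi(Z-v)=\psi(\gamma_B)$, where $\gamma_B$ is a combination of at most $K|Q|$ differences of known cases that agree on $R\setminus J_B$. Let $U$ consist of all cases in these differences and one case from each cluster. For $u\in U\cap B$, put $p_u=u+\gamma_B$.

The differences between the $p_u$ lie in the space $M$ of combinations of $U$ that have coefficient sum zero and are annihilated by $\psi$. Since $\phi(M)\subseteq\bigoplus_{i\in R}V_i=\phi(E)$, it follows that $M\subseteq N+E$. Thus $M\cap E$ has codimension at most $r$ in $M$.

Let $y\in M\cap E$, and write $y=\sum_\beta y_\beta$ with $y_\beta\in E_\beta$. The coefficient of $u$ in $y_\beta$ equals the total coefficient of $y$ on the branch of $\beta$ at $u$, because every other block lies wholly inside or wholly outside that branch. This coefficient is zero unless the branch meets $U$. Hence $\dim\phi_i(M\cap E)\le f_i$, and $\dim\phi_i(M)\le r+f_i$.

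If $u\in U\cap B$ and $i\notin J_B$, then $\phi_i(p_u)$ is the unit vector for the value $u[i]$. The differences of these unit vectors lie in $\phi_i(M)$ and span a space of dimension $|\Omega_i|-1$ when $\Omega_i$ is not empty. This proves (ii). ∎

### 4.2 Construction of a Difficult Target

For $i\in R$ and a case $v$ in cluster $B$, define the *gain* of a value $a$ by

$$g_i(v,a)=1-\delta_i(v[i],a)-\mathbf 1[i\in J_B].$$

No gain exceeds 1. By Lemmas 3 and 4, every target that agrees with $Z$ on $Q$ satisfies

$$t_L(X)\ge n-\max_{v\in L}\sum_{i\in R}g_i(v,X[i])-O(1).\tag{1}$$

It remains to choose values whose total gain is small at every known case. Call a value of attribute $i$ *clean* if it is private and is not in $\Omega_i$.

**(P4)** If $a$ is clean and $g_i(v,a)>0$, then $v$ lies in the branch of $a$, and this branch does not meet $U$.

Indeed, positive gain requires $v[i]=a$ and $i\notin J_B$. If either conclusion failed, (P3) would provide a case in $U\cap B$ with value $a$, contrary to $a\notin\Omega_i$.

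The first method of choosing values adapts the rounding argument of Bohus [1990] to the forest $\Gamma$.

**Lemma 5** *Let $I$ be a set of $m$ regular attributes, with a probability distribution $\pi_i$ on $D_i$ for each $i\in I$. Values $X[i]$ can be chosen so that, for every $v\in L$,*

$$\sum_{i\in I}g_i(v,X[i])\le\sum_{i\in I}\mathbb E_{a\sim\pi_i}\,g_i(v,a)+O(\log(m+2)).$$

**Proof** Call an attribute *floating* if its distribution is not a point mass. Suppose that $m'\ge4c$ attributes are floating. Starting at a case, walk around each tree of $\Gamma$, traversing every edge twice. The blocks of a regular attribute have total size at most $2K$, so the walks pass through blocks of floating attributes at most $2Km'$ times.

Mark the first case of each walk and the case reached after every $8K$-th such passage. At most $c+m'/4\le m'/2$ cases are marked. Every known case differs from a marked case of its own cluster in at most $8K$ floating attributes.

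Consider all choices of distributions for the floating attributes that preserve the expected total gain at each marked case. They form a nonempty polytope, defined by nonnegativity and at most $3m'/2$ equations. A vertex has at most $3m'/2$ nonzero coordinates, so at most $m'/2$ attributes remain floating there.

Move to such a vertex. The expected gain of one attribute at one case changes by at most 3. Comparison with a nearby marked case therefore shows that the expected total at any $v$ changes by at most $48K$. After $O(\log(m+2))$ rounds, fewer than $4c$ attributes are floating. Fixing these arbitrarily changes each total by at most $12c$. ∎

The second method exploits the branching of $\Gamma$.

**Lemma 6** *Let $\lambda\ge2$ be an integer. Suppose that every attribute in $I\subseteq R$ has either $\lambda$ clean values in one block or $\lambda+1$ clean values in all. Values $X[i]$ can be chosen so that $\sum_{i\in I}g_i(v,X[i])\le\log_\lambda|L|$ for every $v\in L$.*

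**Proof** If an attribute has a clean value whose branch meets $U$, choose that value and remove the attribute from $I$. By (P4), it never has positive gain.

For each remaining $i$, let $\Lambda_i$ consist of $\lambda$ clean values in one block if possible, and of $\lambda+1$ clean values otherwise. Each $i$-block $\beta$ contains some number $s_\beta\le\lambda$ of these values. Root every tree at a case in $U$. The branch of each value in $\Lambda_i$ is then the subtree below a child of its block, and such a child is called *eligible*.

Independently for each $i$, select one $i$-block, taking $\beta$ with probability $s_\beta/|\Lambda_i|$. Working upwards, assign weights $w$ to the cases and heights $h$ to the nodes as follows.

- The height of a case is the maximum of 0 and the heights of its child blocks.
- In a selected block, an eligible child of least height has weight 1, and its value is chosen as $X[i]$.
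- The eligible children of blocks that are not selected have weight $-1$. All other weights are 0.
- The height of a block is the maximum of $w(u)+h(u)$ over its children $u$.

The branches of the values in $\Lambda_i$ are disjoint. By (P4), the gain of attribute $i$ at $v$ is at most 1 in the chosen branch and at most 0 elsewhere. By (P1), it is at most $-1$ in the branch of an eligible child of an unselected $i$-block. The total gain at $v$ is thus at most the sum of the weights on the path from the root to $v$, and so at most the height of the root.

It is now shown by induction that $\mathbb E\,\lambda^{h}$ at any node is at most the number of cases at or below it. For a case $u$, this follows from $\lambda^{h(u)}\le1+\sum_\beta\lambda^{h(\beta)}$, summed over its child blocks.

For a block, each child that is not eligible contributes at most $\lambda^{h(u)}$ to $\lambda^{h(\beta)}$. If an $i$-block $\beta$ has eligible children, let $S$ be the sum of $\lambda^{h(u)}$ over them. Their greatest value of $\lambda^{w(u)+h(u)}$ is at most $\lambda S/s_\beta$ if $\beta$ is selected, and at most $S/\lambda$ otherwise. By (P3), their branches contain no $i$-block, so $S$ is independent of the selection for $i$. The expected multiplier of $S$ is 1 if $|\Lambda_i|=\lambda$, and is otherwise

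$$\frac{s_\beta}{\lambda+1}\cdot\frac{\lambda}{s_\beta}+\frac{\lambda+1-s_\beta}{\lambda+1}\cdot\frac1\lambda\le1.$$

Adding the contributions completes the induction. The expected sum of $\lambda^h$ over the roots is therefore at most $|L|$, and some outcome has every root height at most $\log_\lambda|L|$. ∎

**Theorem 3** *Fix $K$ and $r\ge0$, and suppose that no attribute has more than $K$ values.*

*(a) For every such problem space,*

$$T(P,d+r)\ge n-\sum_{i:\,k_i\le r+2}\frac1{k_i}-O(\log n).$$

*(b) If $\lambda\ge2$ is an integer and every $k_i\ge r+\lambda+4$, then*

$$T(P,d+r)\ge n-\log_\lambda n-O(1).$$

**Proof** Let $\Gamma_U$ be the union of the paths in $\Gamma$ between cases of $U$. A block with three or more branches meeting $U$ has degree at least 3 in $\Gamma_U$, so there are at most $|U|$ such blocks. Give their attributes arbitrary values, at a total gain of $O(1)$.

For every other regular attribute, $f_i$ is the number of *separating* $i$-blocks, namely those with two branches meeting $U$. In each part of the proof, these attributes are divided into three classes. Recall that $|L|=O(n)$.

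(a) The first class consists of the attributes with $k_i\le r+2$ or with more than one block. If $k_i\le r+2$, use the uniform distribution, whose expected gain at every $v$ is at most $1/k_i$. Otherwise give probability $1/2$ to each of two non-adjacent values, which exist by (P1). The expected gain is then at most 0 by the triangle inequality. By Lemma 5, the total gain of this class can be kept to at most $\sum_{k_i\le r+2}1/k_i+O(\log n)$.

Every remaining attribute has one block and at least $r+3$ values, all private. The second class consists of those with $f_i=0$. By Lemma 4, each has at least two clean values. Lemma 6 with $\lambda=2$ limits their total gain to $O(\log n)$.

The third class consists of those with $f_i=1$. Each has a clean value by Lemma 4, and this value is chosen. By (P4), positive gain at $v$ implies that $v$ lies in a branch of the separating $i$-block that does not meet $U$. That block is then the node of $\Gamma_U$ nearest to $v$. At most one attribute in this class can therefore have positive gain at $v$. Part (a) follows from (1).

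(b) The first class consists of the attributes for which $G_i$ has diameter at least 3. Give probability $1/2$ to each of two values at distance 3, so that the expected gain is at most $-1/2$. If there are $m$ such attributes, Lemma 5 bounds their total gain above by $-m/2+O(\log(m+2))$, and hence by a constant.

The second class consists of the remaining attributes with $f_i\le1$. By (P2) and Lemma 4, each has at least $k_i-1-(r+2)\ge\lambda+1$ clean values. Lemma 6 limits their total gain to $\log_\lambda n+O(1)$.

Each attribute in the third class has diameter at most 2 and at least two separating blocks. By (P2), each of these blocks contains a private value whose branch meets $U$. Take such values $a_i$ and $a_i'$ from two separating blocks, and let $S_i$ and $S_i'$ be the sets of known cases with these values. Write $\epsilon_i=1$ for the choice of $a_i$ and $\epsilon_i=-1$ for the choice of $a_i'$. By (P1),

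$$g_i(v,X[i])\le\epsilon_i\big(\mathbf 1[v\in S_i]-\mathbf 1[v\in S_i']\big).$$

Divide this class into $O(1)$ groups according to the pair $(S_i\cap U,\,S_i'\cap U)$. Within a group, the sets $S_i$ are nested. To see this, recall from (P3) that $S_i$ consists of a branch and some whole clusters. Its intersection with $U$ identifies the whole clusters. It also identifies the cluster containing the branch, as the only one with cases of $U$ both inside and outside $S_i$. Any two of the branches thus lie in one tree, share a case, and both omit another case. When the tree is rooted at the omitted case, they are intersecting subtrees, so one contains the other. The sets $S_i'$ are nested for the same reason.

List the attributes of a group in decreasing order of $S_i$, and pair the first with the second, the third with the fourth, and so on. Form a second pairing from the decreasing order of $S_i'$. The union of two matchings is bipartite, so signs can be chosen that are opposite on every pair.

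The attributes with $v\in S_i$ form an initial segment of the first order, and those with $v\in S_i'$ form an initial segment of the second. The signs on each segment have sum $-1$, $0$ or $1$. Each group therefore has total gain at most 2, and part (b) follows from (1). ∎

### 4.3 The Trade-Off

The preceding bounds can now be combined.

**Theorem 4** *Fix $k\ge2$, and let every attribute have $k$ values, so that $d=n(k-1)+1$.*

*(a) No library of fewer than $d$ cases covers $P$.*

*(b) If $0\le r\le k-3$, then $T(P,d+r)=n-\Theta(\log n)$ as $n\to\infty$. If also $k\ge r+6$, then*

$$\log_{k-r-1}n-O(1)\le n-T(P,d+r)\le\log_{k-r-4}n+O(1).$$

*(c) For every $m\ge d+k-2$,*

$$\Big(1-\frac1k\Big)n-\sqrt{\frac{n\ln m}{2}}\le T(P,m)\le\Big(1-\frac1k\Big)n.$$

*If $m=d+r$ for a fixed $r\ge k-2$, the square root can be replaced by $O(\log n)$.*

**Proof** Part (a) is Lemma 2. Part (b) follows from Theorem 2(a), with $s$ as large as possible, and Theorem 3. The upper bound in (c) is Theorem 1, and the last assertion is Theorem 3(a).

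The remaining bound is the usual estimate for covering codes. By the inequality of Hoeffding [1963], a uniformly random target agrees with a given case in at least $n/k+x$ attributes with probability at most $e^{-2x^2/n}$. For any $x>\sqrt{n\ln m/2}$, some target therefore has fewer than $n/k+x$ agreements with each of the at most $m$ known cases. The bound follows from Lemma 1. ∎

For unequal domains and libraries of minimum size, which is the setting of McSherry's theorem, Theorems 2(b) and 3(a) give the following result.

**Corollary 1** *Fix $K\ge3$. If no attribute has more than $K$ values and exactly $n_2$ are binary, then*

$$n-\frac{n_2}2-O(\log n)\le T(P,d)\le n-\frac{n_2}2-\log_{K-1}(n-n_2+1)+O(1).$$

## 5 Interacting Attributes

Suppose that a further attribute with $\ell$ values interacts with the others, and that the case function is additive once this attribute is fixed. McSherry [1999] restores the accuracy of the difference heuristic by requiring every case used in an estimation to have the target's value of that attribute.

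Under this restriction, the problem space consists of $\ell$ separate copies of $P$, and the optimum for $m$ cases is exactly $T(P,\lfloor m/\ell\rfloor)$. Some copy receives at most $\lfloor m/\ell\rfloor$ cases, while an optimal library of that size can be placed in every copy.

The threshold in Theorem 4 therefore persists. If the other $n$ attributes have a fixed number $k\ge3$ of values, then $\ell(n+1)(k-1)$ cases suffice for $(1-1/k)n$ steps. With one case fewer, some target needs at least $n-O(\log n)$ steps.

## 6 Conclusions

The bound of $n-1$ adaptation steps in CREST has been reduced both for libraries of minimum size and for slightly larger ones. When every attribute has a fixed number $k$ of values, the optimum has been determined to first order for all libraries of subexponential size. The full saving of about $n/k$ steps is available with $(n+1)(k-1)$ cases, and no smaller covering library saves more than $O(\log n)$.

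The exact coefficient of the logarithmic saving remains open, although the ratio of the two coefficients in Theorem 4(b) tends to 1 as $k-r$ grows. The lower bounds of Theorem 3 are asymptotic, with constants depending on $K$ and $r$. They also depend on CREST's restrictions to one distinguishing attribute and one unknown case in each triple. Whether a similar threshold exists when either restriction is relaxed is a question for further research.

## References

[Bansal and Nikolov, 2026] Nikhil Bansal and Aleksandar Nikolov. *Discrepancy Theory: An Algorithmic and Geometric Perspective.* arXiv:2608.00140, 2026.

[Bohus, 1990] Géza Bohus. On the discrepancy of 3 permutations. *Random Structures and Algorithms*, 1:215-220, 1990.

[Cifuentes and Li, 2025] Diego Cifuentes and Zhuorui Li. Solving exact and noisy rank-one tensor completion with semidefinite programming. arXiv:2511.06062, 2025.

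[Cohen *et al.*, 1997] Gérard Cohen, Iiro Honkala, Simon Litsyn, and Antoine Lobstein. *Covering Codes.* North-Holland, Amsterdam, 1997.

[Daniel, 1973] Cuthbert Daniel. One-at-a-time plans. *Journal of the American Statistical Association*, 68:353-360, 1973.

[Hanney and Keane, 1996] Kathleen Hanney and Mark Keane. Learning adaptation rules from a case-base. In *Proceedings of the Third European Workshop on Case-Based Reasoning*, 1996. Springer-Verlag.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13-30, 1963.

[McDonnell and Cunningham, 2006] Neil McDonnell and Pádraig Cunningham. A knowledge-light approach to regression using case-based reasoning. In *Proceedings of the Eighth European Conference on Case-Based Reasoning*, 2006. Springer-Verlag.

[McSherry, 1998] David McSherry. An adaptation heuristic for case-based estimation. In *Proceedings of the Fourth European Workshop on Case-Based Reasoning*, pages 184-195, 1998. Springer-Verlag.

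[McSherry, 1999] David McSherry. Demand-driven discovery of adaptation knowledge. In *Proceedings of the Sixteenth International Joint Conference on Artificial Intelligence*, 1999.

[McSherry, 2000] David McSherry. Automating case selection in the construction of a case library. *Knowledge-Based Systems*, 13:133-140, 2000.
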